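# Nonparametric Identification of Generalized Non-cooperative Games from Variational Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much of a game can be recovered from its variational equilibria when the shared constraint varies and no parametric form of the costs is known. A single decision maker reveals only an ordering of the alternatives. We show that interacting players typically reveal much more. If there are at least two players, each with at least two decision variables, then for almost every smooth game the equilibria determine all marginal costs and shadow prices up to one common constant. In every other case this holds for no game. Among nonsingular linear-quadratic games of these dimensions, the exceptions are exactly the weighted potential games, with zero and negative weights allowed.

We then find the attainable accuracy. Suppose that the marginal costs have $s$ bounded derivatives and that $K$ well-spread equilibria in $\mathbb R^n$ are observed with errors at most $\sigma$. Near almost every point of almost every game, minimizing the Karush-Kuhn-Tucker residual gives error $O((\sigma+K^{-s/n})^\alpha)$, where $\alpha=2s/(2s+1)$ if $n\ge5$ and $\alpha=3s/(3s+2)$ if $n=4$. We prove a matching lower bound for strongly monotone games and an error bound for an online algorithm. Finally, we show that a multi-product Nash-Cournot market is identifiable exactly when its cross-price effects are asymmetric.

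**Keywords:** Identifiability, generalized non-cooperative game, inverse game, online learning, subelliptic estimate.

## 1. Introduction

In a generalized non-cooperative game (GNCG), the players are coupled through a shared constraint as well as through their costs. Models of energy markets and networks usually select the variational equilibrium, at which all players face the same shadow price. An observer typically sees the constraint and the decisions, but neither the costs nor this price.

Chen, Lei, Qi and Hong [1] learn the costs from a stream of such observations. They take the costs to be linear combinations of known basis functions and prove an $O(\sqrt K)$ regret bound for a loss built from the Karush-Kuhn-Tucker (KKT) conditions. This raises a question. *If the basis is arbitrarily rich, does a small KKT loss still force the learned game to be close to the true one?*

One would expect not. An equilibrium under a binding constraint shows only the direction of the vector of marginal costs, since the unobserved multiplier absorbs its length. For one player, the costs $f$ and $e^f$ give the same decisions under every constraint. With several players, however, a rescaling of the marginal costs must be constant on the indifference surfaces of every player. Moving along these surfaces one player at a time usually reaches every nearby profile, so the rescaling must be constant. This article makes that mechanism exact and quantitative.

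### 1.1. Literature Review

Estimation by KKT residuals goes back to [2] and was applied to generalized games in [1, 3]. The kernel method of [4] is nonparametric, but its guarantees concern fit and prediction, not recovery of the costs. Residual estimators can be inconsistent at a fixed noise level [5], and a more robust loss is proposed in [6]. The recent work [7] characterizes the cost parameters and multipliers compatible with one equilibrium of a constrained linear-quadratic Gaussian game. There the competing costs are also quadratic, whereas here they are arbitrary.

The closest conceptual result is due to Hall, Nax and Bolognani [8]. They show that variational equilibria are invariant under a common rescaling of the costs, and in general not under player-specific affine changes. We determine all nonlinear changes that preserve these equilibria, and the stability of the inverse problem.

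Differential compatibility conditions are a classical tool in demand theory [9]. The exceptional games found below are related to weighted and ordinal potential games [10, 11]. Our analysis uses Hörmander's bracket condition [12], the sharp estimate of Rothschild and Stein [13], and Engel's normal form [14]. To our knowledge, these tools have not been applied to inverse games before.

### 1.2. Contributions

- We characterize nonparametric identifiability, classify the nonsingular linear-quadratic games, and show that identifiability is either generic or impossible, depending only on the players' dimensions.
- We prove that the KKT loss controls the error in the costs, with constants independent of the basis. This gives an identification guarantee for the algorithm of [1], even when the basis is misspecified.
- We find the exact order of the identification error in the number of observations and the noise bound.

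### 1.3. Paper Organization and Notation

*Paper Organization*: Section 2 states the problem and Section 3 recalls the estimators. Section 4 contains the results, with two proofs deferred to the Appendices. Section 5 treats a Nash-Cournot market and Section 6 concludes.

*Notations*: $x_v$ is the block of $x$ belonging to player $v$, and $[x]_i$ is the $i$-th scalar coordinate. We write $i\sim j$ if coordinates $i$ and $j$ belong to the same player. $\nabla_v$ and $D_v$ are the gradient and Jacobian in $x_v$, $\mathrm{col}$ stacks blocks, and $\mathbf e_i$ is a standard basis vector. $\|F\|_s$ is the largest essential supremum on $\Omega$ of the derivatives of $F$ of orders $0,\dots,s$. $H^t$ is the $L^2$ Sobolev space of order $t$.

## 2. Problem Statement

### 2.1. Generalized Non-cooperative Game

Player $v\in\{1,\dots,N\}$ chooses $x_v\in\mathbb R^{n_v}$ to minimize $f_v(x_v,x_{-v})$ subject to a shared closed convex constraint $x\in X$. Put $n=\sum_v n_v$. We study the game on a bounded open box $\Omega\subset\mathbb R^n$ through its pseudo-gradient $F=\mathrm{col}(\nabla_vf_v)$. The game is *convex* if each $f_v$ is convex in $x_v$.

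Let $\mathcal P$ be the linear space of Lipschitz pseudo-gradients on $\bar\Omega$. By mollification and the Poincaré lemma, a Lipschitz map $F$ lies in $\mathcal P$ if and only if

$$\partial_i[F]_j=\partial_j[F]_i\quad\text{a.e., for all } i\sim j. \tag{1}$$

**Definition 1.** A point $x\in X\cap\Omega$ is a *variational equilibrium* (VE) of $F$ for $X$ if $F(x)^T(z-x)\ge0$ for all $z\in X$.

The true costs are $f_v^*$, and their pseudo-gradient is denoted by $G$.

**Assumption 1.** Each $f_v^*$ is $C^\infty$ on $\mathbb R^n$, with a positive definite Hessian in $x_v$. Moreover, $G\ne0$ on $\bar\Omega$.

Thus $\Omega$ is a region in which the shared constraint binds at equilibrium.

**Definition 2.** The game is *identifiable* if every convex game $F\in\mathcal P$ that has the same VEs as $G$ for every half-space satisfies $F=cG$ for a constant $c>0$.

The conclusion says that $f_v=cf_v^*+\varphi_v(x_{-v})$ for some functions $\varphi_v$. Neither $c$ nor $\varphi_v$ affects any equilibrium, so nothing more can be asked.

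### 2.2. Identification based on Noisy Equilibrium Observation

In round $k$, the signal is a half-space $X^k=\{z:(a^k)^Tz\ge q_k\}$ with $\|a^k\|=1$. The players reach a VE $x^k\in\Omega$, and we observe a perturbed point $y^k$. We may assume $y^k\in\bar\Omega$, since projection onto $\bar\Omega$ does not increase the error. Each point of $\Omega$ is a VE for exactly one half-space, so conditions on the spread of the $x^k$ are excitation conditions on the signals.

We measure the error in $L^2(\Omega')$, where $\Omega'$ is an open box with $\bar\Omega'\subset\Omega$. The unit of cost is fixed by a bounded linear functional $\ell$ on $L^2(\Omega';\mathbb R^n)$ with $\ell(G)=1$. For an integer $s\ge1$ and a number $R>\|G\|_s$, the candidate games form the set

$$\mathcal F=\{F\in\mathcal P:\ \|F\|_s\le R,\ \ell(F)=1\}.$$

The shadow price at $x^k$ equals $\|G(x^k)\|$. Hence a bound on $F-G$ also bounds the error in the shadow price function.

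## 3. Identification Algorithm of GNCG

The loss and the update below are those of [1]. The update is an instance of implicit online learning [15].

### 3.1. Loss Function based on KKT Conditions

For the constraint $X^k$, the squared KKT residual is

$$l_k(F)=\min_{\lambda\ge0}\ \|F(y^k)-\lambda a^k\|^2+\lambda^2\big(q_k-(a^k)^Ty^k\big)^2. \tag{2}$$

Its square root is the distance from $(F(y^k),0)$ to a ray, so it is convex and 1-Lipschitz in $F(y^k)$. The *batch estimate* is any minimizer of $\sum_{k\le K}l_k$ over $\mathcal F$. One exists because $\mathcal F$ is compact in the uniform norm.

### 3.2. Online Identification Algorithm

Let $\theta\mapsto F_\theta$ be an affine map from a Hilbert space into $\mathcal P$ with $\|F_\theta-F_{\theta'}\|_\infty\le L_0\|\theta-\theta'\|$. Let $\Theta$ be a closed convex set of diameter $D$ such that $F_\theta\in\mathcal F$ for $\theta\in\Theta$. Write $l_k(\theta)=l_k(F_\theta)$.

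**Algorithm 1.** Choose $\theta^1\in\Theta$. For $k=1,\dots,K$:

1. Observe $(a^k,q_k,y^k)$.
2. Compute $\tilde\theta^{k+1}=\arg\min_\theta\ \frac12\|\theta-\theta^k\|^2+\mu_kl_k(\theta)$.
3. Let $\theta^{k+1}$ be the projection of $\tilde\theta^{k+1}$ onto $\Theta$.

Return the average $\bar\theta=K^{-1}\sum_{k\le K}\theta^k$.

## 4. Theoretical Analysis

Assumption 1 is in force throughout.

### 4.1. Assumptions and Preliminary Results

Decompose $F\in\mathcal P$ as

$$F=\rho_FG+r_F,\qquad \rho_F=F^TG/\|G\|^2.$$

The component $r_F$ is orthogonal to $G$ and is visible in the loss. The scale $\rho_F$ is hidden by the multiplier. The two are linked through the vector fields

$$V_{ij}=[G]_j\partial_i-[G]_i\partial_j,\qquad i\sim j,$$

each of which moves one player without changing that player's cost. Let $\mathcal L_m(x)\subseteq\mathbb R^n$ be the span at $x$ of their Lie brackets of length at most $m$, where the fields themselves have length one.

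**Proposition 1.**

(1) *For $F\in\mathcal P$ and $i\sim j$,*

$$V_{ij}\rho_F=\partial_j[r_F]_i-\partial_i[r_F]_j\quad\text{a.e.} \tag{3}$$

(2) *The game is identifiable if and only if every Lipschitz function $P$ on $\Omega$ with $V_{ij}P=0$ a.e. for all $i\sim j$ is constant. If it is not identifiable, some convex game not proportional to $G$ has the same VEs for every closed convex $X$.*

(3) *If, for some $m$, $\mathcal L_m(x)=\mathbb R^n$ for a.e. $x\in\Omega$, then the game is identifiable.*

*Proof.* (1) Substitute $F=\rho_FG+r_F$ into (1), and use (1) for $G$.

(2) Let $F$ have the same VEs as $G$ for all half-spaces. Each $x\in\Omega$ is a VE for $\{z:G(x)^T(z-x)\ge0\}$, so $F(x)$ is a nonnegative multiple of $G(x)$. Thus $r_F=0$, and (3) gives $V_{ij}\rho_F=0$. Under the stated condition, $\rho_F$ is constant. It is nonzero, since otherwise $F$ would have VEs in the interior of a half-space, and $G$ has none.

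Conversely, let $P$ be a nonconstant solution and put $F=(1+\varepsilon P)G$. Then $\partial_i[F]_j-\partial_j[F]_i=\varepsilon V_{ij}P=0$, so $F\in\mathcal P$. The maps $G_v(\cdot,x_{-v})$ are uniformly strongly monotone on $\bar\Omega$, so $F$ is a convex game for small $\varepsilon>0$. The positive factor $1+\varepsilon P$ changes no inequality in Definition 1.

(3) If all $V_{ij}$ annihilate $P$, so do their brackets, in the sense of distributions. For a smooth field $Z$ and a Lipschitz $P$, the distribution $ZP$ is the function $Z^T\nabla P$. Hence $\nabla P=0$ a.e. ∎

The first brackets have a simple description in terms of the interaction matrices $B_{vw}=D_wG_v$.

**Proposition 2.** *Suppose $G_v(x)\neq0$ for all $v$. Then $\mathcal L_1(x)^\perp$ consists of the vectors $\mathrm{col}(t_vG_v(x))$ with $t\in\mathbb R^N$. Such a vector is orthogonal to $\mathcal L_2(x)$ if and only if*

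$$t_v\,\xi^TB_{vw}\eta=t_w\,\eta^TB_{wv}\xi\quad\text{for all } v\ne w,\ \xi\perp G_v(x),\ \eta\perp G_w(x). \tag{4}$$

*Proof.* The fields of player $v$ span $G_v(x)^\perp$ in block $v$, which gives the first claim. The bracket of two of them lies in block $v$ and annihilates $f_v^*$, so it belongs to $\mathcal L_1(x)$.

Now take fields of different players $v,w$, with nonzero blocks $\xi(x)$ and $\eta(x)$. Their bracket has blocks $-(D_w\xi)\eta$ and $(D_v\eta)\xi$. Differentiating the identities $G_v^T\xi=0$ and $G_w^T\eta=0$ shows that its inner product with $\mathrm{col}(t_uG_u)$ is $t_v\xi^TB_{vw}\eta-t_w\eta^TB_{wv}\xi$. ∎

For two players with two variables each, (4) is one equation in two unknowns. Brackets of length three are then needed.

**Definition 3.** Let $N\ge2$ and all $n_v\ge2$. Put $\kappa=2$ if $n\ge5$, and $\kappa=3$ if $n=4$. A point $x$ is *regular* if all $G_v(x)\ne0$ and $\mathcal L_\kappa(x)=\mathbb R^n$. If $n=4$, we also require $\xi^TB_{12}\eta\ne0$ and $\eta^TB_{21}\xi\ne0$ for nonzero $\xi\perp G_1(x)$ and $\eta\perp G_2(x)$.

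Theorem 2 will show that the regular points of almost every game form an open set of full measure. The quantitative results use the following assumption.

**Assumption 2.** $N\ge2$, all $n_v\ge2$, and every point of $\bar\Omega'$ is regular.

We set

$$\alpha=\frac{s}{s+1-1/\kappa}.$$

From now on, $C$ denotes positive constants that depend only on $G,\Omega,\Omega',s,R,\ell$ and the excitation constant $\Lambda$ of Section 4.3.

**Proposition 3.** *For $F\in\mathcal F$,*

$$\|r_F(x^k)\|\le\sqrt{l_k(F)}+C\|y^k-x^k\|.$$

*If $F\in\mathcal F$ has a VE $\tilde x$ for $X^k$, then $\sqrt{l_k(F)}\le C\|y^k-\tilde x\|$.*

*Proof.* Since $a^k=G(x^k)/\|G(x^k)\|$, we have $r_F(x^k)=\Pi F(x^k)$, where $\Pi$ is the projection onto $(a^k)^\perp$. By (2), $\|\Pi F(y^k)\|\le\sqrt{l_k(F)}$, and the first claim follows because $F$ is $C$-Lipschitz. At $\tilde x$ we have $F(\tilde x)=\lambda a^k$, with $0\le\lambda\le C$ and $\lambda(q_k-(a^k)^T\tilde x)=0$. Using this $\lambda$ in (2) gives the second claim. ∎

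The next two propositions are the core of the analysis. The first says that the visible component controls the whole error. The second will show that its exponent is optimal.

**Proposition 4.** *Under Assumption 2, every $F\in\mathcal F$ satisfies*

$$\|F-G\|_{L^2(\Omega')}\le C\|r_F\|_{L^2(\Omega)}^{\alpha}.$$

*Proof.* See Appendix A. ∎

**Proposition 5.** *Under Assumption 2, there is a compact set $W\subset\Omega'$ with the following property. For every sufficiently large $\omega$, there are a smooth function $\phi$ and a smooth vector field $d$, both supported in $W$, such that $\phi G+d\in\mathcal P$ and*

$$\|\phi G+d\|_s\le C,\quad \|\phi\|_\infty\le\omega^{-s},\quad \|\phi\|_{L^2}\ge\omega^{-s}/C,\quad \|d\|_\infty\le C\omega^{-s/\alpha}.$$

*Proof.* See Appendix B. ∎

### 4.2. Identifiability

**Theorem 1.** *Let $G(x)=Mx+b$ with $M$ invertible, and let all $n_v\ge2$. The game is identifiable if and only if there is no nonzero $t\in\mathbb R^N$ with*

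$$t_vM_{vw}=t_wM_{wv}^T\quad\text{for all } v\ne w. \tag{5}$$

*If there is no such $t$, then $\mathcal L_3(x)=\mathbb R^n$ for a.e. $x\in\mathbb R^n$.*

For positive $t$, condition (5) defines a weighted potential game [10]. The weights $t=(1,-1)$ cover two-player zero-sum games.

*Proof.* If (5) holds with $t\ne0$, put $T=\mathrm{diag}(t_vI_{n_v})$. Then $TM$ is symmetric and nonzero, so $TG$ is the gradient of a nonconstant quadratic function $P$. As $\nabla_vP=t_vG_v$, all $V_{ij}P$ vanish, and Proposition 1(2) shows that the game is not identifiable.

For the converse, fix $v\ne w$. By Propositions 1(3) and 2, it suffices to prove that, for a.e. $x$, every vector $\mathrm{col}(t_uG_u(x))$ orthogonal to $\mathcal L_3(x)$ satisfies (5) for this pair.

Write $A=M_{vv}$, $B=M_{vw}$, $E=M_{wv}^T$, $p=G_v(x)$ and $p'=G_w(x)$. The affine map $x\mapsto(p,p')$ is onto, so a nonzero polynomial in $(p,p')$ is nonzero for a.e. $x$.

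For constant skew-symmetric matrices $S,S'$, put $\xi=Sp$, $\eta=S'p'$ and $\xi'=SA\xi$. The fields $V=(\xi,0)$ and $V'=(0,\eta)$, written in blocks $v,w$, are constant linear combinations of the $V_{ij}$. Direct differentiation gives

$$[V,V']=(-SB\eta,\ S'E^T\xi),\qquad [V,[V,V']]=(SASB\eta-2SBS'E^T\xi,\ S'E^T\xi').$$

Orthogonality to these two vectors reads

$$t_v\,\xi^TB\eta=t_w\,\xi^TE\eta,\qquad t_v\big(\xi'^TB\eta+2\xi^TBS'E^T\xi\big)=t_w\,\xi'^TE\eta. \tag{6}$$

*Case 1: $B\eta_0$ and $E\eta_0$ are linearly independent for some $\eta_0$.* The determinant of the system (6) is a polynomial in $(p,p')$. Up to sign, its part of degree two in $p'$ is

$$(\xi^TB\eta)(\xi'^TE\eta)-(\xi^TE\eta)(\xi'^TB\eta). \tag{7}$$

Choose $S$ with range $Y=\mathrm{span}(B\eta_0,E\eta_0)$, choose $p$ with $\xi\ne0$, and choose $S',p'$ with $\eta=\eta_0$. Since $\xi^TA\xi>0$, the vector $A\xi$ is not in $Y^\perp=\ker S$, so $\xi'\ne0$. Also $\xi'^TA\xi=0$, so $\xi'$ is not parallel to $\xi$. Thus $\xi,\xi'$ form a basis of $Y$, and (7) is nonzero. With these $S,S'$, the system (6) forces $t_v=t_w=0$ for a.e. $x$.

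*Case 2: $B^T\xi_0$ and $E^T\xi_0$ are linearly independent for some $\xi_0$.* Exchange the two players and apply Case 1.

*Case 3: neither holds.* Consider the multilinear form

$$\Gamma=(\xi_1^TB\eta_1)(\xi_2^TE\eta_2)-(\xi_1^TE\eta_1)(\xi_2^TB\eta_2).$$

It vanishes when $\eta_1=\eta_2$ and when $\xi_1=\xi_2$. It is therefore antisymmetric in each of these pairs, and unchanged when both pairs are swapped. By its definition it changes sign under this double swap. Hence $\Gamma=0$, which means that $B$ and $E$ are linearly dependent.

Write $B=c_1E_0$ and $E=c_2E_0$ with $E_0\ne0$. Choose $S,S'$ so that the polynomial $\xi^TE_0\eta$ is nonzero. The first equation in (6) then gives $t_vc_1=t_wc_2$ for a.e. $x$, which is (5). ∎

**Theorem 2.**

(1) *If $N=1$ or some $n_v=1$, no game is identifiable.*

(2) *Let $N\ge2$ and all $n_v\ge2$, and let $G^0$ be any smooth pseudo-gradient on $\mathbb R^n$. For Lebesgue-almost every $(M,b)$, with $M$ ranging over the matrices with symmetric diagonal blocks, the regular points of $G(x)=G^0(x)+Mx+b$ form an open set of full measure. Each such game that satisfies Assumption 1 is identifiable.*

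*Proof.* (1) Apply Proposition 1(2) with $P=f_1^*$ if $N=1$, and with $P=x_v$ if $n_v=1$.

(2) Regularity is an open condition. For fixed $x$, it is equivalent to the nonvanishing of a polynomial in $(M,b)$. This polynomial is the product of the $\|G_v(x)\|^2$, the sum of the squared $n\times n$ minors of the brackets and, if $n=4$, the two scalars in Definition 3, with $\xi,\eta$ the quarter-turn rotations of $G_1,G_2$. By Fubini's theorem and Proposition 1(3), it suffices to find, for each $x$, one pair $(M,b)$ that makes $x$ regular.

Let $n\ge5$. We can prescribe $G(x)$ and the matrices $B_{vw}(x)$, $v\neq w$, freely. Take $G_v(x)=\mathbf e_1$ for all $v$.

- If $N\ge3$, take $B_{v,v+1}=\mathbf e_2\mathbf e_2^T$, with indices modulo $N$, and let the other off-diagonal blocks vanish.
- If $N=2$ and, say, $n_1\ge3$, take $B_{12}=\mathbf e_2\mathbf e_2^T$ and $B_{21}=\mathbf e_2\mathbf e_3^T$.

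In both cases (4) forces $t=0$.

Let $n=4$. Let $M^0$ have identity diagonal blocks, $M^0_{12}=\mathbf e_1\mathbf e_1^T$ and $M^0_{21}=\mathbf e_2\mathbf e_2^T$. This matrix is invertible, and (5) forces $t=0$. The two scalars of Definition 3 are nonzero polynomials, so by Theorem 1 the linear game $M^0$ has a regular point. By translation, $x$ is regular for some affine game $(M^0,b^0)$. Regularity at $x$ is invariant under scaling and stable under small changes of the derivatives at $x$ up to order two. Hence $(M,b)=\nu(M^0,b^0)$ works for large $\nu$. ∎

**Remark 1.** The variational selection is essential. The set of all generalized Nash equilibria is unchanged when each $f_v$ is composed with its own increasing function.

### 4.3. Error Bounds

**Theorem 3.** *Let Assumption 2 hold. Suppose that, given the earlier rounds, $x^k$ has a density at least $1/\Lambda$ on $\Omega$, and that $\mathbb E\|y^k-x^k\|^2\le\sigma^2$. Let $\beta=\inf_{\theta\in\Theta}\|F_\theta-G\|_\infty$. If the $\mu_k>0$ are nonincreasing and $\mu_1\le1/(2L_0^2)$, then Algorithm 1 satisfies*

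$$\mathbb E\|F_{\bar\theta}-G\|_{L^2(\Omega')}\le C\Big(\sigma+\beta+\frac{D}{\sqrt{\mu_KK}}\Big)^{\alpha}.$$

*Proof.* Fix $\theta\in\Theta$, and let $m_k$ be the minimum value in step 2. Strong convexity of that problem and nonexpansiveness of the projection give

$$m_k\le\mu_kl_k(\theta)+\tfrac12\|\theta^k-\theta\|^2-\tfrac12\|\theta^{k+1}-\theta\|^2.$$

Since $\sqrt{l_k}$ is $L_0$-Lipschitz in $\theta$,

$$l_k(\theta^k)\le2l_k(\tilde\theta^{k+1})+2L_0^2\|\tilde\theta^{k+1}-\theta^k\|^2\le2m_k/\mu_k.$$

Summation by parts yields

$$\sum_{k\le K}l_k(\theta^k)\le2\sum_{k\le K}l_k(\theta)+D^2/\mu_K.$$

Write $r_\theta=r_{F_\theta}$. Proposition 3, the Lipschitz property of $\sqrt{l_k}$ and the density bound imply

$$\mathbb El_k(\theta)\le2\|F_\theta-G\|_\infty^2+C\sigma^2,\qquad \mathbb E\|r_{\theta^k}\|^2_{L^2(\Omega)}\le C\big(\mathbb El_k(\theta^k)+\sigma^2\big).$$

As $r_\theta$ is affine in $\theta$, averaging gives $\mathbb E\|r_{\bar\theta}\|_{L^2(\Omega)}^2\le C(\sigma^2+\beta^2+D^2/(\mu_KK))$. Proposition 4 and Jensen's inequality finish the proof. ∎

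No rank condition on the basis is needed, and $C$ does not depend on the basis.

We now determine the best possible accuracy. Put $h=K^{-1/n}$. Call $x^1,\dots,x^K$ *well spread* if every point of $\Omega$ is within $\Lambda h$ of one of them and any two are at least $h/\Lambda$ apart. Call $F\in\mathcal F$ *compatible* with the data if, for every $k$, it has a VE for $X^k$ within distance $\sigma$ of $y^k$.

**Theorem 4.** *Let Assumption 2 hold, let the $x^k$ be well spread, and let $\delta=\sigma+K^{-s/n}$ be sufficiently small.*

(1) *If $\|y^k-x^k\|\le\sigma$ for all $k$, then the batch estimate, and likewise every compatible game $F$, satisfies*

$$\|F-G\|_{L^2(\Omega')}\le C\delta^\alpha.$$

(2) *If $G$ is strongly monotone on $\mathbb R^n$ and $y^k=x^k$ for all $k$, then some smooth, strongly monotone, compatible game $F$ satisfies*

$$\min_{c\in\mathbb R}\|F-cG\|_{L^2(\Omega')}\ge\delta^\alpha/C.$$

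In part (2) the same data could have come from $F$ or from $G$. Every estimator therefore has error at least $\delta^\alpha/(2C)$ for one of them.

*Proof.* (1) Since $G\in\mathcal F$, Proposition 3 gives in both cases $K^{-1}\sum_kl_k(F)\le C\sigma^2$, and hence $K^{-1}\sum_k\|r_F(x^k)\|^2\le C\sigma^2$.

We pass from samples to an integral by the standard norming-set argument [16]. Partition $\Omega$ into boxes $\mathcal C$ with side lengths in $[Lh,2Lh]$, where $L\ge4\Lambda$ is a large constant. Each point of $\mathcal C$ is within $(\sqrt n+1)\Lambda h$ of a sample in $\bar{\mathcal C}$. A polynomial $\pi$ of degree less than $s$ satisfies $\sup_{\mathcal C}\|\nabla\pi\|\le C_{n,s}(Lh)^{-1}\sup_{\mathcal C}|\pi|$. For large $L$ it follows that

$$\sup_{\mathcal C}|\pi|\le2\max_{x^k\in\bar{\mathcal C}}|\pi(x^k)|.$$

On $\mathcal C$, each component of $r_F$ is within $Ch^s$ of its Taylor polynomial of degree $s-1$. Squaring and summing over the boxes gives

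$$\|r_F\|_{L^2(\Omega)}^2\le C\Big(K^{-1}\sum_k\|r_F(x^k)\|^2+h^{2s}\Big)\le C\delta^2.$$

Now apply Proposition 4.

(2) Take $\phi,d$ from Proposition 5 with $\omega^{-s}=\delta^\alpha$, so that $\|d\|_\infty\le C\delta$. If $\sigma\ge h^s$, put $\tilde d=d$. Otherwise put

$$\tilde d(x)=d(x)-\sum_k\nabla\Big[d(x^k)^T(x-x^k)\,\chi\big(2\Lambda(x-x^k)/h\big)\Big],$$

where $\chi$ is smooth, supported in the open unit ball, and $\chi(0)=1$. The summands have disjoint supports, so $\tilde d(x^k)=0$ for every $k$. Their derivatives of order $m\le s$ are bounded by $C\delta h^{-m}\le C$, because $\delta\le2h^s$. Only samples in $W$ contribute.

In both cases, $\phi G+\tilde d$ is a pseudo-gradient compactly supported in $\Omega'$, with $\|\phi G+\tilde d\|_s\le C$ and $\|\tilde d\|_\infty\le C\delta$. Set

$$\tilde F=(1+\gamma\phi)G+\gamma\tilde d,\qquad F=\tilde F/\ell(\tilde F).$$

For a small constant $\gamma>0$, the map $\tilde F$ is strongly monotone on $\mathbb R^n$, $1+\gamma\phi\ge\frac12$, $\ell(\tilde F)\in[\frac12,2]$ and $F\in\mathcal F$.

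We check compatibility. If $\sigma<h^s$, then $F(x^k)$ is a positive multiple of $G(x^k)$, so $x^k$ is itself a VE of $F$.

If $\sigma\ge h^s$, let $\tilde x$ solve the variational inequality of $\tilde F$ on $X^k$. It exists by strong monotonicity and continuity. Divide its inequality by $1+\gamma\phi(\tilde x)$, test it at $x^k$, and add the inequality for $x^k$ tested at $\tilde x$. Strong monotonicity of $G$ gives $\|\tilde x-x^k\|\le C\gamma\delta$. This is at most $\sigma$ for small $\gamma$, since $\delta\le2\sigma$. Moreover $\tilde x\in\Omega$, since otherwise $\tilde F(\tilde x)=G(\tilde x)$ and uniqueness would give $\tilde x=x^k\in\Omega$.

Finally, $\phi$ vanishes on the fixed open set $\Omega'\setminus W$. Every constant $c'$ therefore satisfies $|c'|\le C\|\phi-c'\|_{L^2(\Omega')}$, and so $\|\phi-c'\|_{L^2(\Omega')}\ge\|\phi\|_{L^2}/C$. Since $\|G\|$ is bounded below on $\Omega'$,

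$$\min_c\|\tilde F-cG\|_{L^2(\Omega')}\ge\gamma(\delta^\alpha/C-C\delta).$$

As $\alpha<1$, the claim follows for small $\delta$. ∎

## 5. Application to a Nash-Cournot Market

We extend the natural gas market of [1] to several products and treat it analytically.

### 5.1. Market Model

Each of $N\ge2$ companies chooses quantities $x_v\in\mathbb R^m$ of $m$ products and pays a convex quadratic production cost $c_v(x_v)$. The price vector is $p_0-Q\sum_wx_w$, with $Q+Q^T$ positive definite. A regulator imposes a supply requirement $(a^k)^Tx\ge q_k$ whose weights and level vary. The true pseudo-gradient is

$$G_v(x)=\nabla c_v(x_v)-p_0+Q\sum_wx_w+Q^Tx_v,$$

which is affine and strongly monotone. The observer does not know that the game has this form.

### 5.2. Results

For $m=1$, the market is not identifiable, by Theorem 2(1). Recovering the costs in a one-product model therefore relies on prior structure, such as the known price function in [1].

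For $m\ge2$, condition (5) reads $t_vQ=t_wQ^T$. Its symmetric part forces $t_v=t_w$, and its skew part then forces $t=0$ unless $Q=Q^T$. By Theorem 1, *the market is identifiable if and only if $Q\ne Q^T$*.

For example, take three companies, two products and $Q=\begin{pmatrix}2&1\\0&2\end{pmatrix}$. Since $G$ is onto, there is a point where $G_1,G_2,G_3$ are nonzero and orthogonal to $(1,0)$, $(0,1)$ and $(1,1)$, respectively. There (4) becomes

$$t_1=0,\qquad 3t_1=2t_3,\qquad 2t_2=3t_3.$$

This point is regular, and so is every point outside a proper algebraic set. With only a Lipschitz bound on the marginal costs ($s=1$), the optimal error near such points is of order $(\sigma+K^{-1/6})^{2/3}$.

## 6. Conclusion

When there are at least two players, each with at least two variables, variational equilibria under a varying shared constraint were shown to determine the marginal costs of almost every game up to one common constant. The exceptional linear-quadratic games were classified, and the KKT residual was shown to attain the optimal identification error under bounded noise. The results require the direction of the constraint to vary as well as its level. The optimal rate under independent zero-mean noise, where averaging can help, remains open.

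## Appendix A. Proof of Proposition 4

Choose an open box $U$ with $\bar\Omega'\subset U$, $\bar U\subset\Omega$ and $\mathcal L_\kappa=\mathbb R^n$ on $\bar U$. We use the following published estimate.

**Lemma 1** (Rothschild and Stein [13], sharpening [12])**.** *Suppose that finitely many smooth real vector fields $V$ and their brackets of length at most $\kappa$ span $\mathbb R^n$ at every point of $U$. Then, for smooth $u$ supported in a fixed compact subset of $U$,*

$$\|u\|_{H^{1/\kappa}}\le C\Big(\sum_V\|Vu\|_{L^2}+\|u\|_{L^2}\Big).$$

We need its standard extension to orders $t\le0$:

$$\|u\|_{H^{t+1/\kappa}}\le C\Big(\sum_V\|Vu\|_{H^t}+\|u\|_{H^t}\Big). \tag{A.1}$$

To obtain it, put $J=(1-\Delta)^{t/2}$ and take $\zeta\in C_c^\infty(U)$ equal to one near the compact set. Cut off the fields outside a neighborhood of $\operatorname{supp}\zeta$, and apply Lemma 1 to $\zeta Ju$. The commutator $[V,\zeta J]$ has order $t$, and $(1-\zeta)J$ is smoothing on functions with the given support [17]. This proves (A.1). By mollification, it also holds for compactly supported Lipschitz $u$.

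Write $\rho=\rho_F$, $r=r_F$ and $\|r\|=\|r\|_{L^2(\Omega)}$. We first control $\rho$ in a very weak norm.

**Lemma 2.** *There is a number $c$ with $|c|\le C$ such that $\|\zeta(\rho-c)\|_{H^{-\kappa}}\le C_\zeta\|r\|$ for every $\zeta\in C_c^\infty(U)$.*

*Proof.* On $\bar U$, each $\partial_i$ is a combination, with smooth coefficients, of brackets of length at most $\kappa$. Expand the brackets into products of fields and apply (3) to the rightmost factor. This expresses $\partial_i\rho$ as a differential operator of order at most $\kappa$, with smooth coefficients, applied to $r$. Hence

$$\Big|\int\rho\,\partial_i\psi\Big|\le C\|r\|\,\|\psi\|_{H^\kappa},\qquad\psi\in C_c^\infty(U). \tag{A.2}$$

For each $i$, fix a smooth function $g_i([x]_i)$ of integral one, compactly supported in the $i$-th side of $U$. Put $g=g_1\cdots g_n$ and $c=\int\rho g$. Given $\varphi\in C_c^\infty(U)$, let $\varphi_0=\varphi$ and

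$$\varphi_i=g_1\cdots g_i\int\varphi\ \mathrm d[x]_1\cdots\mathrm d[x]_i.$$

The difference $\varphi_{i-1}-\varphi_i$ has zero integral in the $i$-th variable. Its primitive $\psi_i$ in that variable therefore lies in $C_c^\infty(U)$, and $\|\psi_i\|_{H^\kappa}\le C\|\varphi\|_{H^\kappa}$. Since $\sum_i\partial_i\psi_i=\varphi-g\int\varphi$, inequality (A.2) gives

$$\Big|\int(\rho-c)\varphi\Big|=\Big|\sum_i\int\rho\,\partial_i\psi_i\Big|\le C\|r\|\,\|\varphi\|_{H^\kappa}.$$

The lemma follows by duality. ∎

*Proof of Proposition 4*: Consider the statement

$$\|\zeta(\rho-c)\|_{H^t}\le C_{\zeta,t}\|r\|\quad\text{for all }\zeta\in C_c^\infty(U). \tag{A.3}$$

It holds for $t=-\kappa$ by Lemma 2. Suppose it holds for some $t\le-1$. We have

$$V_{ij}\big(\zeta(\rho-c)\big)=\zeta V_{ij}\rho+(V_{ij}\zeta)(\rho-c).$$

By (3), the first term is bounded by $C_\zeta\|r\|$ in $H^{-1}$, hence in $H^t$. The second is bounded in $H^t$ by (A.3) with the cutoff $V_{ij}\zeta$. Thus (A.1) gives (A.3) at order $t+1/\kappa$. After finitely many steps we reach $t=-1+1/\kappa$.

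Take $\zeta=1$ on $\Omega'$ and $u=\zeta(\rho-c)$. Then $\|u\|_{H^s}\le C$, because $\|F\|_s\le R$. Since $\alpha(1-1/\kappa)=(1-\alpha)s$, Hölder's inequality for the Fourier transform gives

$$\|u\|_{L^2}\le\|u\|_{H^{-1+1/\kappa}}^\alpha\|u\|_{H^s}^{1-\alpha}\le C\|r\|^\alpha.$$

As $F-cG=(\rho-c)G+r$ and $\|r\|\le C$, we obtain $\|F-cG\|_{L^2(\Omega')}\le C\|r\|^\alpha$. Finally, $|1-c|=|\ell(F-cG)|\le C\|r\|^\alpha$, so $c$ may be replaced by 1. ∎

## Appendix B. Proof of Proposition 5

We perturb the costs by rapid oscillations whose phase is almost constant along every player's indifference directions. Put $\varepsilon=\omega^{-1/\kappa}$.

**Lemma 3.** *There is a compact set $W\subset\Omega'$ such that, for all small $\varepsilon$, there are finitely many smooth cutoffs $\chi_j$ and phases $\tau_j$ with the following properties, uniformly in $j$ and $\varepsilon$.*

(1) *The $\chi_j$ take values in $[0,1]$ and have disjoint supports in $W$. Their derivatives of order $m$ are $O(\varepsilon^{-m})$, and $\sum_j\int\chi_j^2\ge1/C$.*

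(2) *On $\operatorname{supp}\chi_j$, the derivatives of $\tau_j$ of each order are bounded, and the functions $t_{jv}=G_v^T\nabla_v\tau_j/\|G_v\|^2$ satisfy*

$$|t_{jv}|\ge1/C,\qquad\|\nabla_v\tau_j-t_{jv}G_v\|\le C\varepsilon^{\kappa-1}.$$

*Proof.* Let $\kappa=2$. Take a closed cube $W\subset\Omega'$, and fill at least half of its volume with disjoint cubes of side $\varepsilon$ and centers $z^j$. Let $\chi_j$ be a rescaled copy of one fixed bump function in the $j$-th cube, and put $\tau_j(x)=G(z^j)^Tx$. On that cube $\nabla\tau_j=G+O(\varepsilon)$, which gives (2).

Let $\kappa=3$, so that $n=4$. By regularity and Proposition 2, the spaces $\mathcal L_1,\mathcal L_2,\mathcal L_3$ have dimensions $2,3,4$ throughout $\Omega'$. Engel's theorem [14] states that any smooth plane field with these dimensions is spanned, in suitable local coordinates $(z_0,z_1,z_2,z_3)$, by

$$Z_1=\partial_{z_3},\qquad Z_2=\partial_{z_0}+z_2\partial_{z_1}+z_3\partial_{z_2}.$$

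Let $\bar\chi$ be a nonzero smooth cutoff with compact support $W$ in such a chart inside $\Omega'$. Let $\chi$ be a nonzero smooth cutoff supported in $(-\frac12,\frac12)$. Both take values in $[0,1]$. For integers $j$, put

$$\chi_j=\bar\chi\cdot\chi(z_0/\varepsilon-j),\qquad \tau_j=z_1-(z_0-j\varepsilon)z_2+\tfrac12(z_0-j\varepsilon)^2z_3,$$

and discard the indices with $\chi_j\equiv0$. Property (1) holds, since $\sum_j\int\chi_j^2\to\int\bar\chi^2\int_{\mathbb R}\chi^2>0$.

We have $Z_2\tau_j=0$ and $Z_1\tau_j=\frac12(z_0-j\varepsilon)^2$. On $\operatorname{supp}\chi_j$, the orthogonal projection of $\nabla\tau_j$ onto $\mathcal L_1$ is therefore $O(\varepsilon^2)$. Its blocks are exactly $\nabla_v\tau_j-t_{jv}G_v$.

Moreover, $\nabla\tau_j=\nabla z_1-z_2\nabla z_0+O(\varepsilon)$ there. The vector $\nabla z_1-z_2\nabla z_0$ is nonzero and orthogonal to $\mathcal L_2=\mathrm{span}(Z_1,Z_2,\partial_{z_2})$. By Proposition 2, it equals $\mathrm{col}(t_1G_1,t_2G_2)$ for a nonzero solution $t$ of (4). Both coefficients in (4) are nonzero at a regular point, so $t_1t_2\ne0$. Compactness of $W$ now gives $|t_{jv}|\ge1/C$. ∎

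*Proof of Proposition 5*: Define

$$\psi_v=\omega^{-s-1}\sum_j\frac{\chi_j}{t_{jv}}\sin(\omega\tau_j),\qquad \phi=\omega^{-s}\sum_j\chi_j\cos(\omega\tau_j),\qquad d_v=\nabla_v\psi_v-\phi G_v.$$

Then $\phi G+d$ is the pseudo-gradient of the costs $\psi_v$, and $\|\phi\|_\infty\le\omega^{-s}$. Since $1/\varepsilon\le\omega$, each differentiation costs at most a factor $C\omega$. Hence $\|\phi G+d\|_s\le C$.

On $\operatorname{supp}\chi_j$,

$$d_v=\omega^{-s}\frac{\chi_j}{t_{jv}}\cos(\omega\tau_j)\,(\nabla_v\tau_j-t_{jv}G_v)+\omega^{-s-1}\sin(\omega\tau_j)\,\nabla_v\frac{\chi_j}{t_{jv}}.$$

Because $(\omega\varepsilon)^{-1}=\varepsilon^{\kappa-1}$, both terms are bounded by

$$C\omega^{-s}\varepsilon^{\kappa-1}=C\omega^{-(s+1-1/\kappa)}=C\omega^{-s/\alpha}.$$

Finally,

$$\omega^{2s}\|\phi\|_{L^2}^2=\tfrac12\sum_j\int\chi_j^2+\tfrac12\sum_j\int\chi_j^2\cos(2\omega\tau_j).$$

On $\operatorname{supp}\chi_j$ we have $\|\nabla\tau_j\|\ge1/C$ and

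$$\cos(2\omega\tau_j)=\frac{\nabla\tau_j^T\,\nabla\sin(2\omega\tau_j)}{2\omega\|\nabla\tau_j\|^2}.$$

Since the supports are disjoint, one integration by parts bounds the second sum by $C/(\omega\varepsilon)$, which tends to zero. Thus $\|\phi\|_{L^2}\ge\omega^{-s}/C$ for large $\omega$. ∎
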